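# Demand-Aware Ride-Sharing Routing in Fully Polynomial Time under a Small Pace Tolerance

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study demand-aware ride-sharing routing, where a driver carrying one rider chooses a route that maximizes the expected revenue from meeting a second rider, subject to deadlines. Lin, Deng, Sun and Chen solved this problem in pseudo-polynomial time. We obtain fully polynomial algorithms, for binary-encoded times and piecewise-constant demand, when the driver may adjust her pace slightly. If each edge's travel time may change by a factor in $[1-\varepsilon,1+\varepsilon]$, we meet all deadlines and earn at least the optimal revenue of the original problem. The number of arithmetic operations is polynomial in the input length and $1/\varepsilon$. On a Turing machine we lose an additive $2^{-b}$, in time also polynomial in $b$. If the driver may only slow down, by a factor of at most $1+\varepsilon$, and the first rider's payment stays positive, we earn a $1-\varepsilon$ fraction of that optimum in fully polynomial time. Unless P = NP, some relaxation is necessary: the original problem cannot be approximated within any constant factor, even with time-invariant demand.**

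## I. Introduction

A vehicle with one customer on board can often earn more by leaving the fastest route and passing through places where a second customer is likely to appear. Lin, Deng, Sun and Chen [1] formalized this choice as the demand-aware ride-sharing routing problem, DART. They showed that it is NP-hard. Their main theorem [1, Theorem 3] solves it with $O(\Delta n^2+n^3)$ arithmetic operations, where $n$ is the number of nodes and $\Delta$ is the first rider's deadline.

This bound is exponential in the bit length of $\Delta$, and the follow-up work [2] has the same dependence. For restricted shortest paths, rounding removes such a dependence [3]–[5]. Two features of DART obstruct that approach. First, an optimal route may revisit nodes and have exponentially many edges, so rounding errors accumulate. Second, arriving earlier can be worse, because demand changes over time and the driver must accept the first feasible request.

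We show that an arbitrarily small tolerance in the driver's pace overcomes both obstacles. Let $L$ be the input length and $\mathsf{OPT}$ the optimum of the unmodified problem. Our contributions are as follows.

▷ In Sec. III, we strengthen the hardness result of [1]. For every $c<1$, it is NP-hard to earn even $2^{-L^c}\mathsf{OPT}$ at the nominal pace.

▷ In Sec. IV, we prove our main result. With pace tolerance $1\pm\varepsilon$, revenue at least $\mathsf{OPT}$ is obtained on every instance with $\mathrm{poly}(L,1/\varepsilon)$ arithmetic operations. The key step replaces an exponentially long walk by polynomially many edges and repeated loops. It changes the duration slightly and loses no revenue.

▷ Also in Sec. IV, we earn $(1-\varepsilon)\mathsf{OPT}$ by slowing down alone, provided that the first rider's payment stays positive.

▷ In Sec. V, we derive a fully polynomial-time approximation scheme (FPTAS) for unmodified DART with time-invariant demand, positive flat fares and no delay discount.

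TABLE I. Revenue attainable in polynomial time on a Turing machine.

| Allowed pace | Attainable | NP-hard |
|---|---|---|
| $\{1\}$ | | $2^{-L^c}\mathsf{OPT}$ |
| $[1,1+\varepsilon]$ | $(1-\varepsilon)\mathsf{OPT}$, for positive payments | $\mathsf{OPT}-2^{-b}$ |
| $[1-\varepsilon,1+\varepsilon]$ | $\mathsf{OPT}-2^{-b}$ | |

Here $b$ and $1/\varepsilon$ are given in unary.

## II. System Model

We follow [1], extended to real-valued visit times.

### A. Network and Ride-sharing Scenario

The network is a directed graph on $n$ nodes. Each edge $(i,j)$ joins distinct nodes and has a positive integer travel time $\delta_{i,j}$. Let $F_{i,j}$ be the minimum travel time from $i$ to $j$.

Rider-I boards at $s$ at time $0$ and must reach $d\ne s$ by the integer time $\Delta\ge F_{s,d}$. The driver accepts the first feasible request she meets, which becomes Rider-II. A rider from $i$ to $j$ must be delivered within $\Delta_{i,j}$ slots of boarding.

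### B. Travel Demand Model

In slot $t$, a request appears at node $i$ with probability $P_i(t)$. Its destination is $j$ with conditional probability $P_{i,j}(t)$. Requests are independent across nodes and slots, and $P_s(0)=0$. A visit at a real time $t$ sees the demand of slot $\lfloor t\rfloor$.

The input divides the slots into $K$ consecutive periods, with one probability table per period. All numbers are rational and written in binary, with total length $L$. Every demand pattern can be written this way. If each slot has its own table, then $\Delta\le L$ and the algorithm of [1] is already polynomial. The difficulty arises when periods are long.

### C. Payment Model

A rider from $i$ to $j$ whose trip takes time $\tau$ pays

$$U_{i,j}-\beta\max\{0,\tau-F_{i,j}\},\qquad \beta\ge0.$$

At the nominal pace this is the payment of [1]. The maximum ensures that driving faster never raises a payment above the solo fare $U_{i,j}$. As in [1], payments are nonnegative up to the deadlines.

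Let $U_0$ be Rider-I's payment when $\tau=\Delta$, and let $U_1=2\max_{i,j}U_{i,j}$. The total revenue of every trip lies in $[U_0,U_1]$.

### D. Pace Model

A *timed path* is a walk $v_0=s,v_1,\dots,v_m=d$ with visit times $0=t_0<\dots<t_m\le\Delta$. It ends on first reaching $d$. Other nodes may repeat, as in Algorithm 2 of [1].

The *pace* on its $k$-th edge is $(t_k-t_{k-1})/\delta_{v_{k-1},v_k}$. The path is *nominal* if all paces equal $1$. Our algorithms use paces of at least $1/2$, so repeated visits to a node fall in different slots. After Rider-II boards, the driver always uses the nominal pace.

## III. Problem Formulation

### A. Stage 2

Suppose that a request from $i$ to $j$ is met at time $t$. By [1, Theorem 2], it suffices to compare the two drop-off orders along fastest paths. The remaining travel times to $j$ and to $d$ are

$$(\tau_j,\tau_d)=(F_{i,j},\,F_{i,j}+F_{j,d})\quad\text{or}\quad(F_{i,d}+F_{d,j},\,F_{i,d}).$$

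An order is feasible if $\tau_j\le\Delta_{i,j}$ and $t+\tau_d\le\Delta$. The request is feasible if some order is, and $w_{i,j}(t)$ is then the best total payment of a feasible order. For $i\ne d$, put

$$q_i(t)=1-\sum_{j\text{ feasible}}P_i(t)P_{i,j}(t),\qquad a_i(t)=\sum_{j\text{ feasible}}P_i(t)P_{i,j}(t)\,w_{i,j}(t).$$

Put $q_d(t)=0$, and let $a_d(t)$ be Rider-I's payment on arriving at time $t$. Once the distances $F_{i,j}$ are computed, we delete the edges leaving $d$.

### B. Stage 1

The expected revenue of a timed path is

$$\mathsf{Rev}=\sum_{k=0}^{m}a_{v_k}(t_k)\prod_{l<k}q_{v_l}(t_l).\tag{1}$$

DART asks for a nominal path maximizing (1), and $\mathsf{OPT}$ denotes this maximum.

***Theorem 1:*** Unless P = NP, the following hold even for acyclic networks with time-invariant demand and $\beta=0$.

a) For every fixed $c<1$, no polynomial-time algorithm finds a nominal path with revenue at least $2^{-L^c}\mathsf{OPT}$. This remains true if paces within $1\pm1/(3\Delta)$ are allowed.

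b) For every fixed $\varepsilon\in(0,1/2]$, no algorithm with running time $\mathrm{poly}(L,b)$ earns $\mathsf{OPT}-2^{-b}$ using paces in $[1,1+\varepsilon]$. The same holds for paces in $[1-\varepsilon,1]$.

*Proof:* See Appendix VIII-A. ∎

## IV. Fully Polynomial Demand-Aware Routing

We divide time into cells on which the data are treated as constant, solve the problem within a cell, and join the solutions by dynamic programming. Throughout, $1/\varepsilon\ge2$ is an integer and $\rho=\varepsilon/4$.

Long walks are output in compressed form, as a list of rules each concatenating two edges or previously defined walks. Visit times are given by a piecewise-linear function of nominal elapsed time.

### A. Freezing the Revenues

Cut the slots $0,\dots,\Delta$ between demand periods, and after slot $\Delta-\tau_d$ for every request type and drop-off order. This gives at most $K+2n^2$ *epochs*. We identify a set of consecutive slots with the closed real interval it spans.

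On an epoch $[T_1,T_2]$, let $D(t)=\min\{t-T_1,T_2-t\}$. Split its slots from left to right into *cells*, where a cell starting at slot $t_0$ ends at $t_0+\lfloor\rho D(t_0)\rfloor$. Cell lengths change geometrically from both ends, so the total number of cells is

$$E=O\big((K+n^2)\rho^{-1}\log(2\Delta)\big).$$

The first cell is $\{0\}$.

Consider a timed path whose visit times all lie in cells. Its *frozen value* is (1) with every visit time replaced by the start of its cell. Define $\phi(t)=t-2\rho D(t)$ on each epoch, and $\phi(t)=t$ between epochs.

***Lemma 1:*** If such a path has frozen value $X$, then $(1-\rho)X\le\mathsf{Rev}\le X$. Applying $\phi$ to its visit times gives a timed path with revenue at least $X$, and multiplies each pace by a factor in $[1-2\rho,1+2\rho]$.

*Proof:* See Appendix VIII-B. ∎

### B. Solution within One Cell

Fix a cell with start $t_0$, and write $a_i=a_i(t_0)$ and $q_i=q_i(t_0)$. A visit to $i$ turns a continuation value $x$ into $g_i(x)=a_i+q_ix$. For a walk $W=(v_0,\dots,v_m)$, define its map, duration and *hazard* by

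$$g_W=g_{v_0}\circ\dots\circ g_{v_{m-1}},\qquad \tau(W)=\sum_{k<m}\delta_{v_k,v_{k+1}},\qquad h(W)=-\sum_{k<m}\ln q_{v_k}.$$

The map $g_W$ is affine with slope $e^{-h(W)}\in[0,1]$.

A *loop* is a closed walk with between $1$ and $n$ edges. Its starting node is its *base*. A loop $C$ with positive hazard has a unique fixed point $r(C)$. A loop with zero hazard has the identity map, and we put $r(C)=0$. In both cases,

$$g_C(x)=r(C)+e^{-h(C)}\big(x-r(C)\big).\tag{2}$$

An error in the hazard of a loop can be repaired by changing the number of repetitions, which affects only the duration. We therefore round hazards and durations, and optimize fixed points exactly.

***Lemma 2:*** For $0<\gamma\le1/4$, one can compute in time $\mathrm{poly}(L,1/\gamma)$ a set $\mathcal C$ of loops with the following property. Every loop $C$ has a representative $C_*\in\mathcal C$ with the same base, with $r(C_*)\ge r(C)$, and with duration and hazard within a factor $e^\gamma$ of those of $C$. Hazards $0$ and $\infty$ are preserved.

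Call a single edge, or an integer power of a loop in $\mathcal C$, a *piece*. Put $N=|\mathcal C|+1$ and $M=\lceil3n^2N/\gamma\rceil$.

***Lemma 3:*** Let $W$ be a walk with $\tau(W)\le T$, and let $y$ be real. There is a walk $W'$ with the same endpoints, made of at most $M$ pieces, such that

$$g_{W'}(y)\ge g_W(y),\qquad|\tau(W')-\tau(W)|\le4\gamma T.$$

Let $\Pi$ be an interval of paces. A *$(\Pi,\zeta)$-menu* for $(u,v,y)$ is a set of $u$–$v$ walks with the following property. For every $u$–$v$ walk $W$ with $\tau(W)\le\Delta$, it contains a walk $W'$ satisfying

$$\tau(W)\in\Pi\cdot\tau(W'),\qquad g_{W'}(y)\ge(1-\zeta)\,g_W(y).\tag{3}$$

The first condition says that $W'$, driven at an allowed pace, can take exactly as long as $W$.

***Lemma 4:*** A $([1-\rho,1+\rho],0)$-menu can be computed with $\mathrm{poly}(L,1/\rho)$ arithmetic operations.

***Lemma 5:*** If $U_0>0$ and $0<\zeta\le\rho$, one can compute in time $\mathrm{poly}(L,1/\zeta)$ a set that is a $([1,1+\rho],\zeta)$-menu for every $y\in[U_0,U_1]$.

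*Proofs:* See Appendices VIII-C to VIII-F. ∎

### C. Solution to the Stage-1 Problem

Split the slots of each cell $[t_0,t_1]$ from left to right into *buckets*. A bucket starting at slot $t$ ends at $\min\{t_1,\,t+\lfloor\rho(t-t_0)\rfloor\}$. Each cell has $O(\rho^{-1}\log(2\Delta))$ buckets.

A *label* $(i,t,x)$ records a route that starts at node $i$ at time $t$, ends at $d$, and has frozen value $x$. An *exit* $(v,J,y)$ of a cell records a possible last node $v$ in that cell, the interval $J$ of allowed visit times there, and the value $y$ from that visit onward.

**Algorithm 1** Stage 1 with pace interval $\Pi$

Process the cells $I$ from last to first, using the maps and menus of $I$.

1. Create the exit $(d,I,a_d)$.
2. For each surviving label $(i,t,x)$ of a later cell and each edge $(v,i)$, create the exit $\big(v,\ I\cap(t-\Pi\delta_{v,i}),\ g_v(x)\big)$.
3. For each exit $(v,J,y)$, node $u$, and walk $W$ in the menu for $(u,v,y)$, let $J'=J-\Pi\tau(W)$. For each bucket $B$ of $I$ that meets $J'$, create the label $\big(u,\ \max(B\cap J'),\ g_W(y)\big)$.
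4. Prune the labels of $I$ according to the chosen mode.

Return the route of the best label at node $s$ and time $0$.

There are two modes.

- *Two-sided mode.* Use $\Pi=[1-\rho,1+\rho]$ and Lemma 4. Keep a label of largest value for each node and bucket. Apply $\phi$ to the visit times of the returned route.
- *Slow-only mode.* Use $\Pi=[1,1+\rho]$ and Lemma 5 with $\zeta=\rho/(3E)$. Group label values into geometric classes, within which any two values have ratio at least $1-\zeta$. Keep a label of latest time for each node, bucket and class.

***Theorem 2:*** On every instance, the two-sided mode finds a timed path with all paces in $[1-\varepsilon,1+\varepsilon]$ and revenue at least $\mathsf{OPT}$, using $\mathrm{poly}(L,1/\varepsilon)$ arithmetic operations and comparisons. On a Turing machine, it finds such a path with revenue at least $\mathsf{OPT}-2^{-b}$ in time $\mathrm{poly}(L,1/\varepsilon,b)$.

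***Theorem 3:*** If $U_0>0$, the slow-only mode finds a timed path with all paces in $[1,1+\varepsilon]$ and revenue at least $(1-\varepsilon)\mathsf{OPT}$, in time $\mathrm{poly}(L,1/\varepsilon)$ on a Turing machine.

*Proofs:* See Appendix VIII-G. ∎

Both riders' deadlines hold without any extension. The first bound in Theorem 2 counts arithmetic at unit cost, as does the bound in [1]. In both algorithms, exact revenues can have exponentially many bits.

## V. Discussions

### A. How to Avoid Changing the Pace?

With time-invariant demand, declining requests can take the place of slowing down.

***Corollary 1:*** Suppose that $U_0>0$ and that demand is time-invariant, apart from the convention $P_s(0)=0$.

a) A driver who may decline requests can earn $(1-\varepsilon)\mathsf{OPT}$ at the nominal pace, with a plan computed in time $\mathrm{poly}(L,1/\varepsilon)$.

b) If $\beta=0$ and all possible second riders pay the same fare, unmodified DART has an FPTAS.

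*Proof:* Drive the walk of Theorem 3 at the nominal pace. At each visit, accept exactly the requests that would be feasible at its scheduled time. The actual time is no later, so these requests remain feasible and pay at least as much. Their probabilities are unchanged, which proves a).

In case b), the revenue is $U_{s,d}$ plus the common fare times the pickup probability. Accepting all feasible requests can only increase it. ∎

### B. How Far Can the Guarantees Be Improved?

Assume P ≠ NP. By Theorem 1a), the polynomial dependence on $1/\varepsilon$ in our Turing-machine bounds cannot become polylogarithmic. By Theorem 1b), both directions of pace adjustment are needed for the accuracy in Theorem 2.

Our benchmark is the nominal optimum, which may be smaller than the optimum over all paths with adjusted paces. Our polynomials also have high degree. When the deadline is only a few dozen slots, the algorithm of [1] remains preferable.

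## VI. Related Work

### A. Demand-aware Ride-sharing

The model and the Stage-2 solution are from [1]. Lin, Xu, Chen and Lin [2] treat fleets and give a condition under which their heuristic is a $(1-1/e)$-approximation. They use a time-expanded graph and note that it is exponentially large for time-invariant demand. We know of no earlier guarantee for DART with running time polynomial in the bit lengths of the deadline and travel times.

### B. Restricted Shortest Paths

Hassin [3] and Lorenz and Raz [4] approximate the cost under an exact deadline. Goel et al. [5] keep the optimal cost and relax the delay. See [6] for recent faster algorithms. Theorems 3 and 2, respectively, are analogues of these two guarantees. The restricted shortest path algorithms rely on optimal paths being simple and on earlier arrival being preferable, and DART has neither property.

Comparing against an optimum with a slightly different speed is the resource augmentation approach of [7]. Our pruning rules and Lemma 5 use standard trimming ideas [8], [9].

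### C. Long Optimal Walks

For additive rewards, Hartmann and Arguelles [10] show that long optimal walks can be concentrated on one cycle. In DART, each visit also discounts all later revenue, so the order of cycles matters. The interchange step in Lemma 3 is classical in scheduling [11] and in ordering affine maps [12]. The bisection in Lemma 2 is the usual method for ratio objectives [13]. Our addition is to combine exact fixed points, approximate hazards and fractional repetitions, so that all the error falls on the duration.

## VII. Concluding Remarks

DART is NP-hard to approximate, yet a small two-sided pace tolerance allows its optimal revenue to be matched with a fully polynomial number of arithmetic operations. With positive payments, slowing down alone gives a $1-\varepsilon$ fraction. It remains open to lower the degrees of the polynomials and to treat several pickups per trip.

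## VIII. Appendix

### A. Proof of Theorem 1

Take a Subset Sum instance with positive sizes $c_1,\dots,c_k$ and target $c^*$. We may assume that these numbers are even and that $Z=\sum_i c_i\ge4$.

Create nodes $s=u_0,u_1,\dots,u_k$. Join $u_{i-1}$ to $u_i$ by two branches of two edges each: a short one of duration $2$ and a long one of duration $2+c_i$. Add edges $u_k\to z$, $z\to d$ and $u_k\to j$ of duration $1$, and an edge $j\to d$ of duration $2$.

Put $T=2k+c^*$, $\Delta=T+2$, $\beta=0$ and $U_{s,d}=1$. Make Rider-II's deadlines nonbinding. Two requests appear with probability $1$ in every slot.

- The *trap* goes from $u_k$ to $j$ and pays $1$. It is feasible exactly when $t\le T-1$.
- The *prize* goes from $z$ to $d$ and pays $\Gamma\ge4$.

For a path, let $Y$ be the set of indices at which it takes the long branch, and write $c(Y)=\sum_{i\in Y}c_i$. We show that, on a solvable instance, each stated guarantee forces $c(Y)=c^*$. Checking this equality then decides Subset Sum.

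a) A nominal path meets the deadline only if $c(Y)\le c^*$. If $c(Y)<c^*$, it accepts the trap and earns $2$. If $c(Y)=c^*$, the path through $z$ earns $1+\Gamma$. Take $\Gamma=2^{L_0}$, where $L_0$ is the encoding length of the other data. Then $L=O(L_0)$, so $2^{-L^c}(1+\Gamma)>2$ for large inputs.

Paces within $1\pm1/(3\Delta)$ shift each visit by less than one slot. Since $c(Y)-c^*$ is even, a path with $c(Y)\ne c^*$ still accepts the trap or misses the deadline.

b) At the middle node of the $i$-th long branch, add a request to $d$ with probability $c_i/Z^2$ and fare $2\Gamma$. Put $p(Y)=1-\prod_{i\in Y}(1-c_i/Z^2)$. The first two Bonferroni inequalities give

$$c(Y)-\tfrac12\le Z^2p(Y)\le c(Y).\tag{4}$$

Every timed path earns at most $1+\Gamma+\Gamma p(Y)$. A nominal path through $z$ with $c(Y)=c^*$ earns exactly this amount. Choose $b=O(\log Z)$ with $2^{-b}<1/Z^2$. By (4), revenue at least $\mathsf{OPT}-2^{-b}$ forces $c(Y)\ge c^*$. Paces of at least $1$ force $c(Y)\le c^*$.

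For paces of at most $1$, put the added requests on the short branches instead. Applying (4) to the complement of $Y$ shows that the guarantee forces $c(Y)\le c^*$. If $c(Y)<c^*$, the trap is feasible on arrival, so the revenue is at most $2+2\Gamma/Z\le\Gamma\le\mathsf{OPT}-1$. Hence $c(Y)=c^*$. ∎

### B. Proof of Lemma 1

On an epoch, the probabilities and the feasible orders are constant. Thus each $q_i$ is constant. The revenue $R(t)$ of each feasible order is nonnegative, nonincreasing and concave, and so is $a_d(t)$. For $t>t_0$ in a cell starting at $t_0$, it follows that

$$R(t_0)\ge R(t)\ge\frac{T_2-t}{T_2-t_0}R(t_0)\ge(1-\rho)R(t_0).$$

These inequalities survive maxima and nonnegative sums, so they hold for every $a_i$. Substitution in (1) gives the first claim.

The map $\phi$ is continuous, has slopes in $[1-2\rho,1+2\rho]$, and maps each epoch onto itself. For $t$ in a cell starting at $t_0$, we have $D(t)\ge(1-\rho)D(t_0)$. Therefore

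$$\phi(t)\le t_0+\rho D(t_0)-2\rho(1-\rho)D(t_0)\le t_0.$$

Hence $q_i(\phi(t))=q_i(t_0)$ and $a_i(\phi(t))\ge a_i(t_0)$, which gives the second claim. ∎

### C. Proof of Lemma 2

Replace each finite positive node hazard $-\ln q_i$ by a rational overestimate within a factor $e^{\gamma/2}$. While traversing a loop, keep running totals of duration and estimated hazard. After each edge, round both totals up to integer powers of $1+\gamma/(2n)$, leaving $0$ and $\infty$ unchanged.

The *signature* of a loop consists of its base, its number of edges and its two final totals. Each final total lies between the true total and $e^\gamma$ times it. Loops with the same signature therefore have durations and hazards within a factor $e^\gamma$.

All finite positive totals lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$, so there are $\mathrm{poly}(L,1/\gamma)$ signatures. The loops with a given signature are the source–sink paths of an acyclic graph of polynomial size. Its vertices record the number of edges used, the current node and the two running totals.

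For each signature that occurs, we select a loop maximizing $r(C)$. If the hazard is zero, any loop will do. Otherwise, (2) shows that $r(C)\ge z$ exactly when $g_C(z)\ge z$. Since node maps are nondecreasing, one backward pass through the acyclic graph finds a loop maximizing $g_C(z)$. We can thus test whether $\max_C r(C)\ge z$ and obtain a witness.

The fixed points are rationals in $[0,U_1]$ with $\mathrm{poly}(L)$ bits, so distinct ones differ by at least $2^{-\mathrm{poly}(L)}$. After $\mathrm{poly}(L)$ bisection steps, the witness for the lower endpoint is an exact maximizer. ∎

### D. Proof of Lemma 3

We temporarily allow *runs* $C^\theta$, with $C\in\mathcal C$ and real $\theta\ge0$. Such a run starts and ends at the base of $C$, has duration $\theta\tau(C)$, and has the map

$$x\mapsto r(C)+e^{-\theta h(C)}\big(x-r(C)\big).\tag{5}$$

For $\theta=0$ the map is the identity. Adjacent runs of the same loop combine by adding exponents. All maps are nondecreasing, so increasing the map of one part of a walk cannot decrease the map of the whole.

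*Replacing a loop.* Replace a loop $C$ by $C_*^\theta$, where $\theta=h(C)/h(C_*)$. Take $\theta=1$ if the hazard is $0$ or $\infty$. The slope is unchanged and the fixed point does not decrease. By (2) and (5), the map does not decrease at any argument. The duration changes by a factor in $[e^{-2\gamma},e^{2\gamma}]$.

*Merging two runs.* Suppose the walk contains $C^\theta A\,C^{\theta'}$. The part $A$ starts and ends at the base of $C$, and may contain other runs. Write $r=r(C)$. For every $\eta\ge0$ and every $x$,

$$g_{C^\eta}(g_A(x))-g_A(g_{C^\eta}(x))=\big(1-e^{-\eta h(C)}\big)\big(r-g_A(r)\big).\tag{6}$$

Indeed, the two compositions have equal slopes, so it suffices to evaluate them at $x=r$.

If $r\ge g_A(r)$, replace this portion of the walk by $C^{\theta+\theta'}A$. Otherwise replace it by $A\,C^{\theta+\theta'}$. By (6) the map does not decrease, and the duration is unchanged.

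*Compressing the walk.* Call an edge *short* if its duration is at most $\gamma T/(2nN)$, and *long* otherwise. Start from $W$ with no runs. Whenever $n$ short edges occur consecutively, outside runs and with no run between them, they contain a loop. Replace that loop by a run. If its representative already has a run, merge the two.

Each step reduces the number of edges outside runs, so the process terminates. At the end there are at most $N-1$ runs and at most $2nN/\gamma$ long edges. Each remaining stretch has fewer than $n$ short edges. The number of runs and individual edges is therefore at most $n(N+2nN/\gamma)\le M$.

Each original edge takes part in at most one replacement. Thus the duration has changed by at most $(e^{2\gamma}-1)T\le3\gamma T$.

*Rounding the exponents.* For a fixed argument, (5) is monotone in $\theta$. The value of the whole walk at $y$ is therefore monotone in each exponent separately. Round the exponents one at a time, up or down, in a direction that does not decrease this value. Exponents of loops with hazard $0$ or $\infty$ are already integers.

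Every representative used has duration at most $e^\gamma\cdot\gamma T/(2N)\le\gamma T/N$. Rounding thus changes the total duration by at most $\gamma T$, and produces the required walk. ∎

### E. Proof of Lemma 4

Take $\gamma=\rho/20$, and consider each power of two $T\in[1,2\Delta]$. Give a piece of duration $\tau$ the *size* $\lfloor\tau M/(\gamma T)\rfloor$.

For each starting node, each $\ell\le M$ and each total size at most $2M/\gamma$, compute a walk to $v$ that has $\ell$ pieces of that total size and the largest value at $y$. Since maps are nondecreasing, this is a dynamic program that prepends one piece at a time.

For a given loop and size, the admissible exponents form an interval of integers. By the monotonicity of (5), only its two endpoints need to be tried. Repeated squaring evaluates each power with $O(\log(2\Delta))$ operations. The table is therefore computed with polynomially many operations.

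The menu consists of all recorded walks starting at $u$, including the empty walk if $u=v$. An empty $W$ is matched by itself. For any other $W$, choose $T$ with $T/2<\tau(W)\le T$.

The walk given by Lemma 3 has duration at most $2T$, so it competes for some table entry. The walk $W'$ recorded there has at least the same value. The two walks have equal total size and at most $M$ pieces, so their durations differ by at most $\gamma T$. Hence

$$g_{W'}(y)\ge g_W(y),\qquad|\tau(W')-\tau(W)|\le5\gamma T\le\tfrac\rho2\tau(W).$$

This implies (3). ∎

### F. Proof of Lemma 5

Write $g_W(y)=A(W)+e^{-h(W)}y$, and put

$$\kappa=\lceil\log_2(2\Delta)\rceil,\qquad\Lambda=\left\lceil\log_2\frac{2U_1}{\zeta U_0}\right\rceil,\qquad\sigma=\frac{\zeta}{6\kappa\Lambda}.$$

Group the walks with at most $2^\kappa$ edges into classes. Walks in one class have the same endpoints, and agree in each of $\tau$, $h$ and $A$ within a factor $e^\sigma$. The values $0$ and $\infty$ are kept separate.

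All finite positive values lie between $2^{-\mathrm{poly}(L)}$ and $2^{\mathrm{poly}(L)}$. For $A$, the lower bound holds because the first node with $q_i<1$ contributes at least $U_0(1-q_i)$. Thus polynomially many classes suffice.

Let $\mathcal W_0$ contain the edges and the empty walks. Form $\mathcal W_{k+1}$ by concatenating all compatible pairs from $\mathcal W_k$ and keeping a walk of least duration in each class.

For $W=(v_0,\dots,v_m)$, let $H_j$ be the hazard of its first $j$ edges. We claim that if $m\le2^k$, then some $W'\in\mathcal W_k$ has the same endpoints and satisfies

$$\tau(W')\le\tau(W)\le e^{k\sigma}\tau(W'),\qquad h(W')\le e^{k\sigma}h(W),$$

$$A(W')\ge e^{-k\sigma}\sum_{j<m}a_{v_j}\exp(-e^{k\sigma}H_j).$$

This is immediate for $k=0$. For the induction step, split $W$ into halves and concatenate their substitutes. Duration and hazard are additive, and

$$A(W_1W_2)=A(W_1)+e^{-h(W_1)}A(W_2).\tag{7}$$

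The concatenation therefore satisfies the inequalities with parameter $k$. Passing to the retained member of its class costs one further factor $e^\sigma$, which proves the claim.

Take $k=\kappa$. The duration condition in (3) holds because $e^{\kappa\sigma}\le1+\rho$. For the value condition, write

$$g_W(y)=\sum_{j<m}a_{v_j}e^{-H_j}+ye^{-H_m}\ge U_0.$$

Since $a_i\le U_1(1-q_i)$ and $y\le U_1$, the terms with $H_j>\Lambda$ sum to at most $U_1e^{-\Lambda}\le\zeta U_0/2$. By the claim, $g_{W'}(y)$ retains each other term up to the factor

$$\exp\big(-\kappa\sigma-(e^{\kappa\sigma}-1)\Lambda\big)\ge1-3\kappa\sigma\Lambda=1-\zeta/2.$$

Hence the $u$–$v$ walks of $\mathcal W_\kappa$ form the required menu.

Exact values are not needed to assign classes. Each level of concatenation magnifies absolute errors in $A$ and $e^{-h}$ by a factor $O(1+U_1)$, by (7). Polynomially many bits thus give every finite positive $A$ and $h$ within a factor $e^{\sigma/4}$. Classifying these estimates on a geometric grid of ratio $1+\sigma/2$ yields valid classes. ∎

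### G. Proofs of Theorems 2 and 3

*Validity.* A label created in Step 3 starts its menu walk in $I$ and can finish it in $J\subseteq I$ at a constant pace in $\Pi$. All intermediate visits also lie in $I$. By Step 2, the following edge, if any, has a pace in $\Pi$. Inductively, every label describes a route with paces in $\Pi$, visits in cells, and the recorded frozen value.

*Value.* Put $\zeta=0$ in the two-sided mode. Fix an optimal nominal path. Its visit times are integers, so they lie in cells. Divide its visits into maximal *blocks* belonging to one cell.

Consider the $j$-th block from the end. Let it start at node $u$ at time $S$, and let $X$ be the frozen value of the optimal path from that visit onward. We claim that a label $(u,t,x)$ survives such that

- $t$ and $S$ lie in the same bucket;
- $x\ge(1-\zeta)^{2j}X$;
- $t\ge S$ in the slow-only mode.

Let the block follow the walk $W$ and end at node $v$ at time $S'$. Let $Y$ be the frozen value from that last visit onward, so that $X=g_W(Y)$. We first find an exit $(v,J,y)$ with $S'\in J$ and $y\ge(1-\zeta)^{2j-2}Y$.

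For $j=1$, Step 1 provides it. Otherwise, let the next block start at node $i$ at time $S''=S'+\delta_{v,i}$, and take its label $(i,t'',x'')$ from the induction hypothesis. The cell of $S''$ starts after $S'$. The bucket of $S''$ therefore has length at most $\rho\delta_{v,i}$, and

$$|t''-S''|\le\rho\delta_{v,i}.$$

In the slow-only mode we also have $t''\ge S''$. In either mode, $t''-S'\in\Pi\delta_{v,i}$. Step 2 thus creates an exit whose interval contains $S'$. Its value satisfies the required bound because all our maps are nondecreasing and obey $g(\lambda x)\ge\lambda g(x)$ for $0\le\lambda\le1$.

By (3), the menu for $(u,v,y)$ contains a walk $W'$ with

$$S'-S\in\Pi\tau(W'),\qquad g_{W'}(y)\ge(1-\zeta)^{2j-1}X.$$

Hence $S\in J-\Pi\tau(W')$. Step 3 creates a label with this value in the bucket of $S$, at a time no earlier than $S$. Two-sided pruning preserves the bucket and does not lower the value. Slow-only pruning preserves the bucket, does not lower the time, and loses at most a factor $1-\zeta$ in value. This proves the claim.

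The first block is the visit to $s$ in the cell $\{0\}$. By Lemma 1, the frozen value of the optimal path is at least $\mathsf{OPT}$.

In the two-sided mode, the selected route therefore has frozen value at least $\mathsf{OPT}$. After $\phi$ is applied, its revenue is at least $\mathsf{OPT}$ by Lemma 1. Its paces lie in

$$[(1-\rho)(1-2\rho),\ (1+\rho)(1+2\rho)]\subseteq[1-\varepsilon,1+\varepsilon].$$

In the slow-only mode, allow one more factor $1-\zeta$ for selecting the final label from approximate values. By Lemma 1, the revenue is at least

$$(1-\rho)(1-\zeta)^{2E+1}\mathsf{OPT}\ge(1-\rho)^2\mathsf{OPT}\ge(1-\varepsilon)\mathsf{OPT}.$$

*Complexity.* The numbers of cells and buckets are polynomial. In the slow-only mode, label values lie in $[U_0,U_1]$, so the number of value classes is polynomial too. Thus polynomially many labels survive, and polynomially many menus are computed. Every label time is a multiple of $\rho$ in $[0,\Delta]$ and is stored exactly. This proves the arithmetic bound in Theorem 2.

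In the slow-only mode, label values are used only to assign classes and to select the final label. They can be estimated with polynomially many bits, as in Appendix VIII-F. This proves Theorem 3.

Finally, consider the two-sided mode on a Turing machine. Lemma 2 is already exact and polynomial. Evaluate every other application of a map, including powers of loops, to within an absolute error $\eta$. Fixed-precision repeated squaring does this in time $\mathrm{poly}(L,\log(1/\eta))$.

A recorded route involves at most $E(M+1)$ applications. Every map is nondecreasing and $1$-Lipschitz, and Lemma 3 holds for every argument $y$, including rounded ones. The inductions above therefore give a computed final value of at least $\mathsf{OPT}-E(M+1)\eta$. The true frozen value of the recorded route is at most $E(M+1)\eta$ below its computed value. Taking $\eta=2^{-b}/(2E(M+1))$ completes the proof of Theorem 2. ∎
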